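\documentclass[10pt,a4paper]{article}
\usepackage{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm, right=2cm, top=3cm, bottom=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\T}{\mathbf T}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Sharp Oversampling Bounds in Uniform Approximations\\ of Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The article determines how much is lost when a Gaussian signal is recovered from point samples instead of arbitrary linear measurements. The signal is centered, has a known covariance, and has continuous trajectories on a compact metric space. For any $n$ linear measurements and any $k\ge n,$ there are $k$ nodes whose expected uniform reconstruction error is at most $C(k+1)/(k+1-n)$ times that of the measurements. The constant $C$ is absolute, and the order of the factor is optimal for all $k$ and $n.$ In particular, $(1+\theta)n$ samples, $0<\theta\le1,$ retain any reliability $1-\delta\ge 1/2$ and lose only a factor $C/\theta$ in uniform accuracy. In $L_p,$ $1\le p<\infty,$ the same holds with a constant depending on $p$ and about $\ln^{\max(1,p/2)}(2/\delta)$ additional samples, which are in general necessary. Applications to sampling non-bandlimited stationary Gaussian signals near the Landau rate are given.
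\end{abstract}

\section{Introduction}
A sampling theorem should say how many values of a signal are needed to recover it. For bandlimited signals, the Whittaker-Kotel'nikov-Shannon (WKS) theorem and Landau's density theorem \cite{lan} give a simple rule: one sample per degree of freedom. For a signal that is not bandlimited, the rule can be kept by filtering before sampling, see, e.g., \cite{kip}. However, the output of a filter is a general linear measurement of the signal. If only the values of the signal itself are available, the neglected components contaminate every sample and cause aliasing.

Kozachenko and Olenko \cite{ko1,ko2} argued that in applications the whole trajectory should be recovered within a given tolerance and with a given probability. For non-bandlimited stationary sub-Gaussian signals, they found in \cite{ko2} sampling rates and sample sizes that make the truncated WKS expansion accurate and reliable in $L_p([0,T]).$ They proposed the uniform metric, irregular sampling, and spatial processes for further study. Their sample sizes are sufficient for one particular method, which leaves the question of how many samples are really needed.

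This article answers that question for Gaussian signals. Let $s_k$ be the smallest expected uniform error of a reconstruction from $k$ samples. Let $\ell_n$ be the same quantity for $n$ arbitrary linear measurements. Clearly $\ell_k\le s_k.$ The main result is that, for every centered Gaussian signal with continuous trajectories on a compact metric space,
\begin{equation}\label{intro}
s_k\le C\,\frac{k+1}{k+1-n}\,\ell_n,\qquad k\ge n\ge 0,
\end{equation}
where $C$ is an absolute constant. For each pair $k,n$ there is a signal for which the opposite inequality holds with the constant $1/7.$ Thus the rule of one sample per degree of freedom needs neither band limitation, nor stationarity, nor a filter. Oversampling by a fraction $\theta\le 1$ keeps the loss caused by aliasing within a factor of order $1/\theta.$ The nodes are irregular and depend on the covariance.

Samples and linear measurements have been compared extensively in approximation theory, see the surveys \cite{ku,nw}. For Gaussian signals in $L_2,$ they give the same polynomial rate of convergence \cite{hww}. On finite sets, the sharp factor for the root mean square $L_2$ error is the square root of the fraction in (\ref{intro}), see Guruswami and Sinop \cite{gs}. Novak and Wo\'zniakowski \cite{nw} raised the Gaussian problem for $p\ne2.$ In the uniform norm, the classical interpolation argument behind \cite[Theorem~3]{nw} gives $s_n\le(n+1)\ell_n.$ Uniform bounds for kriging under regularity assumptions on the covariance can be found in \cite{wtw}.

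The closest results concern worst-case errors on the unit ball of a reproducing kernel Hilbert space, see \cite{cdku,dku,kpuu,npu}. In particular, Neumayer and Ullrich \cite{nu} used $D$-optimal designs with oversampling to obtain a sharp bound for sampling widths in the uniform norm. In probabilistic terms, these widths measure the largest standard deviation of the error at a single point. The quantity in (\ref{intro}) is the expected maximum of the error. Example~\ref{ex1} shows that nodes which are good for the first criterion can be very poor for the second. Example~\ref{ex2} shows that for $k<2n$ the gap cannot be closed by comparing the increments of the two errors.

The proof uses three known tools. These are the maximization of determinants \cite{gt,kw,nu}, Talagrand's majorizing measure theorem \cite{tal}, and volume sampling together with its determinantal identities \cite{dkm,dlm,drvw}. The new step is a determinant with penalties on the cells of Talagrand's partitions. Its maximizer arranges the nodes in large clusters, so that a measured increment costs little more than one sample. Random thinning of this design then gives the sharp factor.

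The article is organized as follows. Section~\ref{sec2} contains definitions and standard facts. Section~\ref{sec3} presents the uniform error bound and its optimality. Section~\ref{sec4} treats approximation in $L_p,$ $1\le p\le\infty,$ with given accuracy and reliability. Section~\ref{sec5} gives applications, and Section~\ref{sec6} lists open problems. The proofs are in the appendices. Throughout, $C$ denotes absolute constants which may differ from line to line.

\section{Gaussian signals and their measurements}\label{sec2}
This section introduces the reconstructions to be compared.

Let $\T$ be a compact metric space. A \emph{Gaussian signal} is a real centered Gaussian process $\X(t),$ $t\in\T,$ with continuous trajectories. The maximum norm on $\T$ is denoted by $\|\cdot\|_\infty.$ For $1\le p<\infty,$ the norm $\|\cdot\|_p$ is taken with respect to a fixed finite Borel measure $\mu$ on $\T.$ On an interval, $\mu$ is the Lebesgue measure.

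\begin{definition}
A measurement space is a finite-dimensional linear space $V$ of centered random variables which are jointly Gaussian with $\X.$ The reconstruction from $V$ and its errors are
\[\X_V(t):=\E(\X(t)\mid V),\qquad e(V):=\E\|\X-\X_V\|_\infty,\qquad \sigma_V(t):=\left(\E|\X(t)-\X_V(t)|^2\right)^{1/2}.\]
If $S\subset\T$ is finite and $V$ is spanned by $\X(s),$ $s\in S,$ they are denoted by $\X_S,$ $e(S),$ and $\sigma_S.$
\end{definition}

For instance, $V$ may be spanned by Fourier or wavelet coefficients, or by samples of filtered versions of the signal. The variable $\X_V(t)$ is the orthogonal projection of $\X(t)$ onto $V.$ Hence $\X_S$ is a linear interpolation formula, known as kriging, whose coefficients depend only on the covariance and the nodes.

The error $\X-\X_V$ is independent of $V.$ By Anderson's inequality \cite{and}, the norm of the error of any other reconstruction from $V$ is stochastically at least as large. For the same reason, enlarging $V$ cannot increase the error. Thus the quantities in (\ref{intro}) are
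\[\ell_n=\inf_{\dim V\le n}e(V),\qquad s_k=\inf_{|S|\le k}e(S).\]
Choosing a fixed number of measurements adaptively does not reduce them, see \cite{tww}.

For a Gaussian signal $\Y,$ put
\[v_p(\Y):=\sup\left\{\|\E\, h\Y(\cdot)\|_p:\ \E h^2\le1\right\}.\]
By duality, $v_p(\Y)$ is the supremum of the standard deviations of linear functionals of $\Y$ with norm at most one. In particular, $v_\infty(\X-\X_V)=\max_t\sigma_V(t).$

\begin{lemma}\label{gauss}
Let $\Y$ be a Gaussian signal, $1\le p\le\infty,$ and $0<\delta\le1/2.$
\begin{itemize}
\item[{\rm(i)}] With probability at least $1-\delta,$ it holds that $\|\Y\|_p\le\E\|\Y\|_p+v_p(\Y)\sqrt{2\ln(1/\delta)}.$
\item[{\rm(ii)}] If $\Prob\{\|\Y\|_p>\varepsilon\}\le\delta,$ then $\E\|\Y\|_p+v_p(\Y)\sqrt{2\ln(1/\delta)}\le C\varepsilon.$
\end{itemize}
\end{lemma}

Part (i) is the Gaussian concentration inequality, see \cite[Section~3.1]{lt}. In part (ii), the second term is bounded by applying the assumption to single linear functionals. The first term is bounded because the mean of $\|\Y\|_p$ differs from its median by at most $Cv_p(\Y).$

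\section{Uniform error bounds for arbitrary oversampling}\label{sec3}
This section presents the main result and shows that it cannot be improved. For integers $k\ge n\ge0,$ put
\[K=K(k,n):=\frac{k+1}{k+1-n}.\]

\begin{theorem}\label{th1}
Let $\X$ be a Gaussian signal and $V$ be a measurement space with $\dim V\le n.$ For every $k\ge n$ and $\eta>0$ there is a set $S\subset\T$ with $|S|\le k$ such that
\begin{equation}\label{main}
\E\|\X-\X_S\|_\infty\le CK\,\E\|\X-\X_V\|_\infty
\end{equation}
and
\begin{equation}\label{point}
\sigma_S(t)\le CK\sigma_V(t)+\eta,\qquad t\in\T.
\end{equation}
Consequently, $s_k\le CK\ell_n.$
\end{theorem}

On its own, (\ref{point}) is a weighted bound of the type studied in \cite{nu}. It is included because the results on reliability require both inequalities for the same nodes.

\begin{theorem}\label{th2}
For all $k\ge n\ge0$ there are a Gaussian signal on $[0,1]$ and a measurement space $V$ with $\dim V=n$ and $e(V)>0,$ such that
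\[e(S)\ge \frac K7\,e(V)\qquad\mbox{whenever } |S|\le k.\]
\end{theorem}

The next two examples show why (\ref{main}) does not follow from estimates of variances.

\begin{example}\label{ex1}
Let $\xi$ and $\zeta$ be independent standard Gaussian vectors in $\mathbb R^n,$ and let $b_1,\dots,b_n$ be the standard basis. Define
\[\X(i,u):=\xi_i+\langle\zeta,u\rangle,\qquad 1\le i\le n,\quad u\in\mathbb R^n,\ |u|=1.\]
If $V$ is spanned by the coordinates of $\zeta,$ then $\sigma_V\equiv1$ and $e(V)\le\sqrt{2\ln(2n)}.$ The $n$ nodes $(i,b_i)$ reveal $\xi+\zeta$ and leave the error $\frac12\langle\xi-\zeta,b_i-u\rangle.$ Hence $\sigma_S\le\sqrt2\,\sigma_V$ at every point, whereas $e(S)\ge\frac12\E|\xi-\zeta|$ has order $\sqrt n.$
\end{example}

\begin{example}\label{ex2}
One can try to apply a variance bound to all increments of the signal and then use the Sudakov-Fernique inequality. Each increment costs two nodes, and this cost is unavoidable. Indeed, let $\X(i,0)=\xi_i$ and $\X(i,1)=\xi_i+\zeta_i,$ with $\xi,$ $\zeta,$ and $V$ as above. The increments of $\X-\X_V$ within all $n$ pairs vanish. If $|S|<2n,$ at least one of the corresponding increments of $\X-\X_S$ does not.
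\end{example}

\begin{rem}\label{sub}
Let $\X'$ be a strictly sub-Gaussian process in the sense of \cite{ko2}, with $\varphi(x)=x^2/2$ and determinative constant $C_{\X'}.$ Suppose that it has continuous trajectories and the same covariance as a Gaussian signal $\X.$ Apply to $\X'$ the nodes and the linear formula of Theorem~\ref{th1}. The increments of the error are sub-Gaussian with respect to the canonical metric of $\X-\X_S.$ By Talagrand's comparison theorem \cite[Section~2.4]{tal}, the expected uniform error is at most $CC_{\X'}Ke(V).$ Here $e(V)$ refers to the Gaussian signal.
\end{rem}

\section{Approximation with given accuracy and reliability}\label{sec4}
This section compares the smallest numbers of samples and of linear measurements which meet a prescribed tolerance. The following definition is that of \cite{ko2}, except that the accuracy refers to the norm and not to its $p$-th power.

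\begin{definition}
The reconstruction $\X_V$ has accuracy $\varepsilon>0$ and reliability $1-\delta$ in $L_p$ if
\[\Prob\{\|\X-\X_V\|_p>\varepsilon\}\le\delta.\]
The smallest dimension of such a space $V$ is denoted by $N_p^{\rm lin}(\varepsilon,\delta).$ The smallest size of a set $S$ for which $\X_S$ has this property is denoted by $N_p(\varepsilon,\delta).$
\end{definition}

The number $N_p^{\rm lin}(\varepsilon,\delta)$ counts the degrees of freedom of the signal at the given accuracy and reliability. It is a lower bound for $N_p(\varepsilon,\delta).$

\begin{theorem}\label{th3}
Let $\X$ be a Gaussian signal, $\varepsilon>0,$ $0<\delta\le1/2,$ and $0<\theta\le1.$ Then
\begin{equation}\label{Ninf}
N_\infty\left(C\varepsilon/\theta,\delta\right)\le(1+\theta)N_\infty^{\rm lin}(\varepsilon,\delta),
\end{equation}
and, for $1\le p<\infty,$
\begin{equation}\label{Np}
N_p\left(C\sqrt p\,\varepsilon/\theta,\delta\right)\le(1+\theta)N_p^{\rm lin}(\varepsilon,\delta)+C\left(\ln\frac2\delta\right)^{\max(1,p/2)}.
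\end{equation}
\end{theorem}

In the uniform metric, the comparison is the same at every level of reliability. For finite $p$ this is not so. The last term of (\ref{Np}) has the right order in $\delta,$ even if arbitrary constant factors are allowed in both the accuracy and the sample size.

\begin{theorem}\label{th4}
Let $1\le p<\infty$ and $R\ge1.$ There are $c,\delta_0>0,$ depending only on $p$ and $R,$ with the following property. For every $\delta\le\delta_0$ there are a Gaussian signal on $[0,1]$ and $\varepsilon>0$ such that
\[N_p(R\varepsilon,\delta)\ge R\,N_p^{\rm lin}(\varepsilon,\delta)+c\left(\ln\frac2\delta\right)^{\max(1,p/2)}.\]
\end{theorem}

\section{Applications}\label{sec5}
This section specializes the results to stationary signals and to some known rates of approximation.

Let $\X(t)=\int e^{it\lambda}\,{\rm d}\Psi(\lambda),$ $t\in\mathbb R,$ be a real centered stationary Gaussian process with continuous trajectories and covariance function $\mathbf B(\cdot).$ The output of the ideal filter with passband $\Lambda$ is
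\[\X^\Lambda(t):=\int_\Lambda e^{it\lambda}\,{\rm d}\Psi(\lambda).\]
The Landau rate of $\Lambda$ is $|\Lambda|/(2\pi),$ where $|\Lambda|$ is its Lebesgue measure. The first corollary shows that samples of the unfiltered signal, taken slightly above this rate, can replace the filter.

\begin{cor}\label{cor1}
Let $\Lambda=-\Lambda$ be a finite union of bounded intervals of positive length, $0<\theta\le1,$ and $r>0.$ There is $T_0=T_0(\Lambda,\theta,r)$ such that, for every $T\ge T_0$ and every process $\X$ as above, some set $S\subset[0,T]$ satisfies
\[|S|\le(1+\theta)\frac{|\Lambda|\,T}{2\pi}\]
and
\[\E\max_{t\in[0,T]}|\X(t)-\X_S(t)|\le\frac C\theta\,\E\max_{t\in[0,T]}|\X(t)-\X^\Lambda(t)|+\frac{\sqrt{\mathbf B(0)}}{T^r}.\]
\end{cor}

The two terms play the roles of the aliasing and truncation terms in \cite[Theorem~1]{ko2}. Here the error is uniform and all nodes lie in $[0,T].$ The passband may consist of several bands, and $T_0$ does not depend on the spectrum of the signal.

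For periodic signals there is no truncation term, and the comparison holds in both directions. Let $\X$ be, in addition, $2\pi$-periodic, and let $\T$ be the circle. Denote by $f_n$ the infimum of $\E\|\X-\X^\Lambda\|_\infty$ over symmetric sets $\Lambda\subset\mathbb Z$ with at most $n$ elements.

\begin{cor}\label{cor2}
For such periodic signals and all $k\ge n\ge0,$
\[s_k\le CKf_n\qquad\mbox{and}\qquad f_k\le Ks_n.\]
\end{cor}

Thus the required numbers of samples and of frequencies agree within a factor $1+\theta,$ provided that the accuracy may change by a factor $C/\theta.$

\begin{example}
Equidistant nodes do not suffice in Corollary~\ref{cor2}. Let $\X(t)=\xi_1\cos(N!\,t)+\xi_2\sin(N!\,t),$ where $\xi_1$ and $\xi_2$ are independent standard Gaussian variables. Two suitable samples determine this signal. However, it is constant on every equidistant grid on the circle with at most $N$ nodes.
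\end{example}

\begin{example}
For the Brownian sheet on $[0,1]^d,$ K\"uhn and Linde \cite{kl} proved that $\ell_n$ has order $n^{-1/2}(\ln n)^{d-1/2}.$ By Theorem~\ref{th1}, $s_n$ has the same order, including the power of the logarithm.
\end{example}

\begin{example}
Small oversampling matters most for smooth signals. Suppose that $\ell_n\le c\exp(-an^\alpha)$ for all $n\ge0,$ where $a>0$ and $0<\alpha\le1.$ Oversampling by a fixed factor would reduce the constant $a$ in the exponent. Instead, for $k\ge1,$ take $n=k-\lfloor k^{1-\alpha}\rfloor.$ Then $n^\alpha\ge k^\alpha-1$ and $K\le2k^\alpha,$ so
\[s_k\le Cc\,e^a\,k^\alpha\exp(-ak^\alpha).\]
\end{example}

\section{Conclusions}\label{sec6}
For continuous Gaussian signals with known covariance, the largest possible loss in uniform accuracy caused by point sampling has been found, up to an absolute constant, for every amount of oversampling. The order of the additional number of samples which high reliability can require in $L_p$ has also been found. The nodes come from a finite optimization problem followed by a random selection. No claim is made about the computational cost of this procedure.

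The following problems remain open:
\begin{itemize}
\item to find an efficient algorithm which produces nodes satisfying (\ref{main});
\item to determine the best constant in (\ref{main});
\item to describe the $\varphi$-sub-Gaussian signals for which the Gaussian error $e(V)$ in Remark~\ref{sub} can be replaced by their own linear approximation error.
\end{itemize}

\appendix
\appendixpage

\section{Proof of Theorem~\ref{th1}}

\subsection{Reduction to a finite set}
Let $\T$ be finite, $x_t\in\mathbb R^D$ for $t\in\T,$ and let $g$ be a standard Gaussian vector in $\mathbb R^D.$ For an orthogonal projection $\Pi,$ put
\[w(\Pi):=\E\max_{t\in\T}|\langle\Pi x_t,g\rangle|.\]
The order of symmetric matrices is denoted by $\preceq.$ By Jensen's inequality, $\Pi_1\preceq\Pi_2$ implies $w(\Pi_1)\le w(\Pi_2).$ For $S\subset\T,$ let $\Pi_S$ be the projection onto the orthogonal complement of $\{x_s:s\in S\}.$

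\begin{prop}\label{fin}
Let $Q$ be an orthogonal projection with $\dim\ker Q\le n,$ and let $L\ge1$ be an integer. There is $S\subset\T$ such that
\[|S|\le n+55n/L,\qquad w(\Pi_S)\le CL\,w(Q),\qquad |\Pi_Sx_t|\le6L|Qx_t|,\quad t\in\T.\]
\end{prop}

We first deduce Theorem~\ref{th1}. If $e(V)=0,$ all variables $\X(t)$ belong to $V,$ and at most $n$ of them span the others. So assume that $e(V)>0.$ Put $L=\lfloor55K\rfloor.$ As $K=1+n/(k+1-n),$ we have $55n/L<k+1-n.$ Hence an integer not exceeding $n+55n/L$ is at most $k.$

Let $d$ be the metric of the compact space $\T.$ Since $\X$ is continuous and $\E\|\X\|_\infty<\infty,$ there is $h>0$ such that
\[\E\sup_{d(s,t)\le h}|\X(s)-\X(t)|\le e(V),\qquad \sup_{d(s,t)\le h}\left(\E|\X(s)-\X(t)|^2\right)^{1/2}\le\frac{\eta}{6L+1}.\]
Neither left-hand side increases if $\X$ is replaced by $\X-\X_S$ or $\X-\X_V.$ Take a finite $h$-net of $\T.$ Identify with $\mathbb R^D$ the subspace of $L_2(\Omega)$ spanned by $V$ and the variables $x_t=\X(t)$ at the points of the net. Let $Q$ be the projection with kernel $V.$ Then $w(Q)\le e(V).$ The set $S$ from Proposition~\ref{fin} satisfies
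\[e(S)\le CL\,e(V)+e(V),\qquad\sigma_S(t)\le6L\sigma_V(t)+\eta,\quad t\in\T,\]
which proves the theorem.

The rest of this appendix proves Proposition~\ref{fin}. If $n=0,$ take $S=\emptyset.$ If $Qx_t=0$ for all $t,$ take a maximal linearly independent subfamily of the vectors $x_t.$ These two cases are excluded below.

\subsection{A penalized determinant}
Put $\sigma:=\max_t|Qx_t|,$ so that $0<\sigma\le\sqrt{\pi/2}\,w(Q).$ Fix $0<\tau\le\sigma,$ and let $\sigma_t:=\max(|Qx_t|,\tau).$ Diameters of subsets of $\T$ are taken in the pseudometric $|Q(x_s-x_t)|.$

The majorizing measure theorem \cite[Theorem~2.4.1]{tal} provides partitions $\mathcal A_0=\{\T\},\mathcal A_1,\dots$ of $\T,$ each refining the previous one, such that $|\mathcal A_j|\le2^{2^j}$ and
\[\max_t\sum_{j\ge0}2^{j/2}\diam A_j(t)\le Cw(Q).\]
Here $A_j(t)$ is the element of $\mathcal A_j$ containing $t.$ The elements of $\mathcal A_j$ are called \emph{cells of level} $j.$ Cells of different levels are regarded as different, even if they coincide as sets. For a cell $A$ of level $j,$ fix a point $c_A\in A$ and put $\Delta(A):=\diam A+2^{-j}\sigma.$ Then
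\begin{equation}\label{mm}
\max_t\sum_{j\ge0}2^{j/2}\Delta(A_j(t))\le Cw(Q).
\end{equation}

We use two kinds of vectors, called \emph{atoms}:
\[u_t:=\frac{x_t}{2\sigma_t},\quad t\in\T,\qquad\qquad y_{A,t}:=\frac{x_t-x_{c_A}}{2\Delta(A)},\quad t\in A.\]
Atoms keep their labels $t$ or $(A,t).$ In both cases $t$ is the \emph{node} of the atom, and $y_{A,t}$ is an \emph{atom of the cell} $A.$ Every atom $y$ satisfies $|Qy|\le1/2.$

Consider finite lists $y_1,\dots,y_N$ of atoms, with repetitions and $N=0$ allowed. A cell is \emph{used} if one of its atoms is in the list. Assign the price $p_j:=2^{j+2}L$ to each cell of level $j,$ and define
\[M:=\sum_{i=1}^Ny_iy_i^\top,\qquad\Phi:=\log_2\det(I+M)-N-\sum_{j\ge0}\ \sum_{A\in\mathcal A_j\ {\rm used}}p_j.\]
If the highest level used is $j,$ then $\Phi\le D\log_2(1+cN4^j)-N-p_j,$ where $c$ does not depend on the list. If no cell is used, then $\Phi\le D\log_2(1+cN)-N.$ So only finitely many lists have $\Phi\ge0,$ and the empty list is one of them.

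Fix a list which maximizes $\Phi.$ Put $\Sigma:=(I+M)^{-1}$ and $|x|_\Sigma:=(x^\top\Sigma x)^{1/2}.$

\begin{lemma}\label{design}
The maximizing list has the following properties.
\begin{itemize}
\item[{\rm(a)}] $N\le4n$ and $\tr(QM)\le n.$
\item[{\rm(b)}] $|x_t|_\Sigma\le2\sigma_t$ for all $t\in\T.$
\item[{\rm(c)}] At most $4n/L$ cells are used.
\item[{\rm(d)}] For every cell $A$ of level $j,$ used or not, there is a subspace $E_A$ with $\dim E_A\le p_j$ such that every $x_t,$ $t\in A,$ lies within $|\cdot|_\Sigma$-distance $4\Delta(A)$ of $E_A.$
\end{itemize}
\end{lemma}

\begin{proof}
(a) For any $H\succeq0,$ the matrix $H(I+H)^{-1}$ is dominated by both $I$ and $H.$ Splitting its trace between the kernel and the range of $Q$ gives
\begin{equation}\label{trace}
\tr\left(H(I+H)^{-1}\right)\le n+\tr(QH).
\end{equation}
Deleting $y_i$ multiplies $\det(I+M)$ by $1-|y_i|_\Sigma^2.$ It decreases $N$ by one and does not increase the total price. By maximality, $|y_i|_\Sigma^2\ge1/2.$ Since $\tr(QM)\le N/4,$ it follows from (\ref{trace}) that
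\[N/2\le\sum_{i=1}^N|y_i|_\Sigma^2=\tr(M\Sigma)\le n+N/4.\]
Hence $N\le4n$ and $\tr(QM)\le n.$

(b) Adding $u_t$ changes $\Phi$ by $\log_2(1+|u_t|_\Sigma^2)-1.$ Therefore $|u_t|_\Sigma\le1.$

(c) Suppose that the list contains exactly $q\ge1$ atoms of a cell $A$ of level $j.$ Replace each such atom $y_{A,t}$ by the two atoms $u_t$ and $u_{c_A}.$ As $y_{A,t}=(\sigma_tu_t-\sigma_{c_A}u_{c_A})/\Delta(A)$ and $\sigma/\Delta(A)\le2^j,$
\[y_{A,t}y_{A,t}^\top\preceq2^{2j+1}\left(u_tu_t^\top+u_{c_A}u_{c_A}^\top\right).\]
Let $M_0$ be the sum of the matrices $yy^\top$ over the unchanged atoms, and let $U$ be the same sum over the $2q$ new atoms. The rank of $U$ is at most $2q,$ so
\[\det(I+M)\le\det(I+M_0+2^{2j+1}U)\le2^{(2j+1)2q}\det(I+M_0+U).\]
The replacement increases $N$ by $q$ and saves the price $p_j.$ Thus $\Phi$ changes by at least $p_j-(4j+3)q.$ By maximality, $q\ge p_j/(4j+3)\ge L.$ Every used cell therefore has at least $L$ atoms in the list, and (c) follows from (a).

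(d) Choose atoms of $A$ one after another, so that each has $|\cdot|_\Sigma$-distance greater than $2$ from the span of the preceding ones. Suppose that $p_j$ atoms can be chosen, and let $Z$ be the matrix with these columns. Adding them to the list multiplies $\det(I+M)$ by
\[\det(I+Z^\top\Sigma Z)\ge\det(Z^\top\Sigma Z)>4^{p_j}.\]
It increases $N$ by $p_j$ and the total price by at most $p_j.$ Then $\Phi$ strictly increases, which is impossible. So the selection stops with fewer than $p_j$ atoms, and all atoms of $A$ lie within distance $2$ of their span. Let $E_A$ be spanned by the chosen atoms and $x_{c_A}.$
\end{proof}

\subsection{Chaining}
In the next lemma, a projection is controlled by $\Sigma$ with a factor of order $L^2$ in every realization, but only with the factor $L$ on average. The second bound compensates for the dimensions of order $L2^j$ in Lemma~\ref{design}(d).

\begin{lemma}\label{chain}
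Let $\Pi$ be a random orthogonal projection such that $\Pi\preceq2L^2\Sigma$ with probability~$1,$ and
\begin{equation}\label{detcond}
\E\det(I+B^\top\Pi B)\le\det(I+L\,B^\top\Sigma B)
\end{equation}
for every matrix $B$ with $D$ rows. Then $\E\,w(\Pi)\le CL\,w(Q).$
\end{lemma}

\begin{proof}
For a cell $A=A_j(t),$ put $F_A:=E_{A_0(t)}+\dots+E_{A_j(t)}.$ This space does not depend on the choice of $t\in A,$ and $\dim F_A\le2^{j+3}L.$ Let the columns of $B_A$ form a basis of $F_A$ with $B_A^\top\Sigma B_A=I.$ Take $g$ independent of $\Pi,$ and put $\xi_A:=|B_A^\top\Pi g|.$ Then
\begin{equation}\label{dual}
|\langle\Pi z,g\rangle|\le|z|_\Sigma\,\xi_A,\qquad z\in F_A.
\end{equation}

The eigenvalues of $\Gamma:=B_A^\top\Pi B_A/(4L^2)$ lie in $[0,1/2].$ On this interval, $(1-u)^{-1/2}\le1+u.$ Integrating first over $g$ and then applying (\ref{detcond}) with $B=B_A/(2L),$ we obtain
\[\E\exp\left(\frac{\xi_A^2}{8L^2}\right)=\E\det(I-\Gamma)^{-1/2}\le\E\det(I+\Gamma)\le\left(1+\frac1{4L}\right)^{\dim F_A}\le\exp(2^{j+1}).\]
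Let $\zeta:=\sup_{j\ge0}\max_{A\in\mathcal A_j}\xi_A/(L2^{j/2}).$ For $v\ge7,$
\[\Prob\{\zeta>v\}\le\sum_{j\ge0}2^{2^j}\exp\left(2^{j+1}-\frac{v^22^j}8\right)\le\sum_{j\ge0}\exp\left(-\frac{v^22^j}{16}\right)\le2e^{-v^2/16}.\]
Hence $\E\zeta\le8.$

Fix $t,$ and let $P_j$ be the projection onto $F_{A_j(t)}$ which is orthogonal for $|\cdot|_\Sigma.$ Put $z_0:=P_0x_t$ and $z_j:=P_jx_t-P_{j-1}x_t$ for $j\ge1.$ The spaces $F_{A_j(t)}$ increase with $j.$ Therefore $z_j\in F_{A_j(t)}$ and, by Lemma~\ref{design}(b) and (d),
\[|z_0|_\Sigma\le2\sigma,\qquad|z_j|_\Sigma\le|x_t-P_{j-1}x_t|_\Sigma\le4\Delta(A_{j-1}(t)).\]
By (\ref{mm}), $\Delta(A_j(t))\to0,$ so $x_t=\sum_jz_j.$ Now (\ref{dual}) and (\ref{mm}) give
\[|\langle\Pi x_t,g\rangle|\le L\zeta\Big(2\sigma+4\sum_{j\ge1}2^{j/2}\Delta(A_{j-1}(t))\Big)\le CL\zeta\,w(Q).\]
It remains to take the maximum over $t$ and the expectation.
\end{proof}

We will need the following consequence, in which the oversampling is not yet small.

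\begin{lemma}\label{crude}
For every finite family $(x_t)$ and every orthogonal projection $Q,$ there is $S\subset\T$ such that
\[|S|\le8\dim\ker Q,\qquad w(\Pi_S)\le Cw(Q),\qquad|\Pi_Sx_t|\le2|Qx_t|,\quad t\in\T.\]
\end{lemma}

\begin{proof}
The two degenerate cases are treated as before. Otherwise, use the above construction with $n=\dim\ker Q$ and $L=1.$ Let $S$ consist of the nodes of all atoms in the list and the points $c_A$ of the used cells. Then $|S|\le8n$ and $M\Pi_S=0.$ Since $\Sigma$ is the identity on $\ker M,$ it follows that $\Pi_S\preceq\Sigma.$ Lemma~\ref{chain} applies to the nonrandom projection $\Pi_S,$ and Lemma~\ref{design}(b) gives $|\Pi_Sx_t|\le2\sigma_t.$ As $\T$ has finitely many subsets, the same $S$ works for a sequence of values $\tau\to0.$
\end{proof}

\subsection{Random thinning}
Return to the maximizing list for the given $L.$ Write $\vol^2$ for the Gram determinant of a family of vectors, with the value $1$ for the empty family. We use the expansion of $\det(I+ZZ^\top)$ as the sum of $\vol^2$ over all subfamilies of the columns of $Z.$ It shows that
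\[\Prob\{J=J_0\}:=\frac{L^{-|J_0|}\vol^2(y_i,\ i\in J_0)}{\det(I+M/L)},\qquad J_0\subset\{1,\dots,N\},\]
defines a random set $J.$ Let $\Pi$ be the projection onto the orthogonal complement of $\{y_i:i\in J\}.$

Let $B$ be a matrix with columns $b_l\in\mathbb R^D.$ For every value of $J$ and every set $U$ of column indices,
\[\vol^2(y_i,\ i\in J;\ b_l,\ l\in U)=\vol^2(y_i,\ i\in J)\cdot\vol^2(\Pi b_l,\ l\in U).\]
Multiplying by $L^{-|J|}$ and summing over $J$ and $U$ gives
\begin{equation}\label{dpp}
\E\det(I+B^\top\Pi B)=\frac{\det(I+M/L+BB^\top)}{\det(I+M/L)}=\det\left(I+B^\top(I+M/L)^{-1}B\right).
\end{equation}
As $(I+M/L)^{-1}\preceq L\Sigma,$ the projection $\Pi$ satisfies (\ref{detcond}).

Next we estimate $|J|.$ Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $M.$ The same expansion gives
\[\E z^{|J|}=\frac{\det(I+zM/L)}{\det(I+M/L)}=\prod_l\frac{L+z\lambda_l}{L+\lambda_l}.\]
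So $|J|$ is distributed as a sum of independent Bernoulli variables with means $\lambda_l/(L+\lambda_l).$ The first $n$ of them contribute at most $n.$ By Ky Fan's principle and Lemma~\ref{design}(a),
\begin{equation}\label{size}
\E(|J|-n)_+\le\frac1L\sum_{l>n}\lambda_l\le\frac{\tr(QM)}L\le\frac nL.
\end{equation}

The projection $\Pi$ need not satisfy the first condition of Lemma~\ref{chain}, so we remove a few more directions. Let $W$ be spanned by the eigenvectors of $\Pi M\Pi$ with eigenvalues greater than $L^2,$ and let $P_W$ be the orthogonal projection onto $W.$ Formula (\ref{dpp}) for a single column shows that $\E\Pi=(I+M/L)^{-1}.$ By (\ref{trace}) with $H=M/L,$
\begin{equation}\label{dimW}
\E\dim W\le\frac{\E\tr(\Pi M)}{L^2}=\frac1L\tr\left(\frac ML\Big(I+\frac ML\Big)^{-1}\right)\le\frac{2n}L.
\end{equation}
The space $W$ lies in the range of $\Pi,$ so $\Pi':=\Pi-P_W$ is an orthogonal projection. By the choice of $W,$
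\[\Pi'\Sigma^{-1}\Pi'=\Pi'+\Pi'M\Pi'\preceq2L^2I.\]
This means that $\|\Sigma^{-1/2}\Pi'\|^2\le2L^2,$ or equivalently $\Pi'\preceq2L^2\Sigma.$ Since $\Pi'\preceq\Pi,$ condition (\ref{detcond}) also holds for $\Pi'.$ Lemmas~\ref{chain} and~\ref{design}(b) yield
\begin{equation}\label{prime}
\E\,w(\Pi')\le CL\,w(Q),\qquad|\Pi'x_t|\le2\sqrt2\,L\sigma_t.
\end{equation}

By (\ref{size}), (\ref{dimW}), (\ref{prime}), and Markov's inequality, each of the inequalities
\[(|J|-n)_++8\dim W\le51n/L,\qquad w(\Pi')\le3CL\,w(Q)\]
fails with probability at most $1/3.$ Fix a value of $J$ for which both hold.

Let $S_1$ consist of the nodes of the atoms $y_i,$ $i\in J,$ and the points $c_A$ of all used cells. By Lemma~\ref{design}(c), $|S_1|\le|J|+4n/L.$ The span of $\{x_s:s\in S_1\}$ contains all $y_i,$ $i\in J.$

It remains to replace $W$ by samples. Apply Lemma~\ref{crude} to the family $(\Pi x_t)$ and the projection $I-P_W,$ noting that $(I-P_W)\Pi=\Pi'.$ This gives a set $S_2$ with $|S_2|\le8\dim W.$ If $\Pi''$ is the projection onto the orthogonal complement of $\{\Pi x_s:s\in S_2\},$ then
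\[w(\Pi''\Pi)\le Cw(\Pi'),\qquad|\Pi''\Pi x_t|\le2|\Pi'x_t|\le6L\sigma_t.\]
Here $\Pi''\Pi$ is the orthogonal projection whose kernel is spanned by $y_i,$ $i\in J,$ and $x_s,$ $s\in S_2.$ Hence $S:=S_1\cup S_2$ satisfies $\Pi_S\preceq\Pi''\Pi.$ Therefore
\[|S|\le n+55n/L,\qquad w(\Pi_S)\le CL\,w(Q),\qquad|\Pi_Sx_t|\le6L\sigma_t.\]
The same $S$ works for a sequence of values $\tau\to0,$ which completes the proof of Proposition~\ref{fin} and Theorem~\ref{th1}.

\section{Proof of Theorem~\ref{th2}}\label{appB}
It suffices to construct a Gaussian vector $(X_i).$ Indeed, let $\phi_i$ be tent functions of height one on consecutive subintervals of $[0,1]$ of equal length, and put $\X(t)=\sum_iX_i\phi_i(t).$ A sample of $\X$ reveals at most one coordinate. The uniform norm of the error is the largest error of a coordinate.

Put $m:=k-n,$ $q:=2(m+1),$ and $b:=\lfloor n/q\rfloor.$ Let $\beta$ be large. The vector consists of $q$ blocks of length $b+1$ and $n-qb$ single coordinates. The blocks and the single coordinates are independent, and each single coordinate has variance $\beta^2.$ The $i$-th block is
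\[\xi_i(1,\dots,1)+\beta\zeta_i,\]
where $\xi_i$ is a standard Gaussian variable and $\zeta_i$ is an independent standard Gaussian vector in the subspace of vectors with zero sum. Each block is a Gaussian version of \cite[Example~3]{nw}.

Let $V$ be spanned by the single coordinates and the differences of coordinates within blocks. Then $\dim V=n,$ and $e(V)=\E\max_{i\le q}|\xi_i|$ does not depend on $\beta.$

There are $n+q$ coordinates, so $k$ samples miss at least $m+2$ of them. If a single coordinate is missed, its error has variance $\beta^2.$ If two coordinates of one block are missed, their difference has variance $2\beta^2$ and is uncorrelated with all the other coordinates. In both cases $e(S)\ge\beta/2,$ which is enough for large $\beta.$

Otherwise, at least $m+1$ blocks have exactly one missed coordinate. The diagonal entries of the inverse covariance matrix of a block equal
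\[\frac{b}{\beta^2(b+1)}+\frac1{(b+1)^2}.\]
Hence the errors of the missed coordinates have standard deviation at least $\frac67(b+1)$ when $\beta$ is large. These errors are independent, so
\[e(S)\ge\frac67(b+1)\,\E\max_{i\le m+1}|\xi_i|\ge\frac37(b+1)\,e(V).\]
Finally, $K=1+2n/q\le3(b+1).$

\section{Proof of Theorem~\ref{th3}}
Let $n=N_p^{\rm lin}(\varepsilon,\delta),$ and let $V$ be a corresponding measurement space. Put $k=\lfloor(1+\theta)n\rfloor,$ so that $K\le2/\theta.$ Let $S$ be given by Theorem~\ref{th1} with a sufficiently small $\eta.$

For $p=\infty,$ Lemma~\ref{gauss}(ii), (\ref{main}), and (\ref{point}) give
\[e(S)+\max_t\sigma_S(t)\sqrt{2\ln(1/\delta)}\le C\varepsilon/\theta.\]
Now (\ref{Ninf}) follows from Lemma~\ref{gauss}(i).

Let $p<\infty.$ By Jensen's inequality and Lemma~\ref{gauss}(ii), $\|\sigma_V\|_p\le\sqrt{\pi/2}\,\E\|\X-\X_V\|_p\le C\varepsilon.$ Hence (\ref{point}) gives $a:=\|\sigma_S\|_p\le C\varepsilon/\theta.$ If $a=0,$ there is nothing more to prove. Otherwise we use the following consequence of the theorem of Dolbeault, Krieg, and Ullrich \cite[Theorem~1]{dku}.

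\begin{lemma}\label{dkul}
Let $\mathcal H$ be a separable reproducing kernel Hilbert space of measurable functions on a measure space with measure $\nu.$ Suppose that its kernel $\kappa$ satisfies $\int\kappa(t,t)\,{\rm d}\nu(t)\le1.$ For every integer $q\ge1$ there is a set $S'$ of at most $Cq$ points such that
\[\|f\|_{L_2(\nu)}\le q^{-1/2}\|f\|_{\mathcal H}\]
for all $f\in\mathcal H$ vanishing on $S'.$
\end{lemma}

Apply the lemma on the set $\{\sigma_S>0\}$ with the probability measure ${\rm d}\nu=a^{-p}\sigma_S^p\,{\rm d}\mu.$ Let $\kappa$ be the correlation function of $\X-\X_S,$ and let $q=\lceil(\ln(2/\delta))^{\max(1,p/2)}\rceil.$ The unit ball of $\mathcal H$ consists of the functions
\[f_h(t)=\frac{\E\,h(\X(t)-\X_S(t))}{\sigma_S(t)},\qquad\E h^2\le1,\]
and $|f_h|\le1.$

Put $\Y:=\X-\X_{S\cup S'}.$ In the definition of $v_p(\Y)$ it suffices to take $h$ orthogonal to all $\X(s),$ $s\in S\cup S'.$ For such $h,$ the function $\E\,h\Y(t)$ equals $\sigma_S(t)f_h(t)$ where $\sigma_S(t)>0$ and is zero elsewhere. Moreover, $f_h$ vanishes on $S'.$ Using H\"older's inequality for $p\le2,$ and $|f_h|\le1$ for $p>2,$ we obtain
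\[\|\E\,h\Y(\cdot)\|_p=a\|f_h\|_{L_p(\nu)}\le a\,q^{-1/\max(p,2)}\le\frac a{\sqrt{\ln(2/\delta)}}.\]
Also, $\E\|\Y\|_p\le(\E\|\Y\|_p^p)^{1/p}\le\sqrt p\,a.$ By Lemma~\ref{gauss}(i), $\|\Y\|_p\le(\sqrt p+\sqrt2)a$ with probability at least $1-\delta.$ This proves (\ref{Np}).

\section{Proof of Theorem~\ref{th4}}
As in Appendix~\ref{appB}, it suffices to construct a Gaussian vector. The $L_p$ norm of a combination of the tent functions is a fixed multiple of the $L_p$ norm of its coefficients under the uniform probability measure. We use the latter norm.

Let $X_{ij}=\zeta_i+\xi_{ij},$ $1\le i\le n,$ $1\le j\le m,$ where all summands are independent standard Gaussian variables. Put
\[\varepsilon:=2(\E|\xi_{11}|^p)^{1/p},\qquad u:=\ln\frac1\delta,\qquad\gamma:=\frac1{4R^2\varepsilon^2},\qquad k_0:=n\left(\gamma un^{-2/p}-1\right).\]
Measuring the $n$ row averages leaves the errors $\xi_{ij}-m^{-1}\sum_l\xi_{il}.$ By the law of large numbers, their norm tends to $\varepsilon/2$ in probability as $m\to\infty.$ Given $n$ and $\delta,$ we can therefore choose $m\ge2k_0$ so large that $N_p^{\rm lin}(\varepsilon,\delta)\le n.$

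Suppose that $|S|<k_0.$ Some row $i$ contains $l$ nodes, where $1+l<\gamma un^{-2/p}.$ The conditional variance of $\zeta_i$ given the samples is $1/(1+l).$ Let $Z$ be the average of the errors over the unsampled points of this row. There are at least $m/2$ such points, and $Z$ is centered Gaussian with variance at least $1/(1+l).$ By Jensen's inequality, the norm of the error is at least $|Z|/(2n^{1/p}).$ The standard deviation of $Z/(2n^{1/p})$ is at least $R\varepsilon/\sqrt u.$ Hence the norm of the error exceeds $R\varepsilon$ with probability at least
\[\Prob\{|\xi_{11}|>\sqrt u\}>e^{-u}=\delta,\]
provided that $u$ is large. Thus $N_p(R\varepsilon,\delta)\ge k_0.$

For $p\le2,$ take $n=1.$ Then $k_0-Rn=\gamma u-1-R.$ For $p>2,$ take $n=\lfloor(\gamma u/(R+2))^{p/2}\rfloor.$ Then $k_0-Rn\ge n.$ In both cases the statement follows for sufficiently small $\delta.$

\section{Proofs of Corollaries~\ref{cor1} and~\ref{cor2}}

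\begin{proof}[Proof of Corollary~\ref{cor1}]
Write $\Lambda\cap(0,\infty)$ as a finite union of disjoint intervals $U$ of positive length. Then
\[\X^\Lambda=\X^{\Lambda\cap\{0\}}+2\,{\rm Re}\sum_U\X^U,\]
and the first term does not depend on $t.$ For each $U,$ let $U'$ be the concentric interval of length $(1+\theta/4)|U|,$ and put $h=2\pi/|U'|.$ Choose a smooth function $\chi$ which equals one on $U$ and has support inside $U'.$ The Fourier expansion of $\chi(\lambda)e^{it\lambda}$ on $U'$ gives
\[\X^U(t)=\sum_{l\in\mathbb Z}\psi(t-lh)\,\X^U(lh),\qquad\psi(s):=\frac1{|U'|}\int\chi(\lambda)e^{is\lambda}\,{\rm d}\lambda.\]
Keep only the terms with $lh\in[-\sqrt T,T+\sqrt T].$ The function $\psi$ decreases faster than any power, and $\E|\X^U(lh)|\le\sqrt{\mathbf B(0)}.$ So the omitted terms have expected maximum $\sqrt{\mathbf B(0)}\,O(T^{-r-1})$ on $[0,T].$ The implied constant depends only on $\Lambda,$ $\theta,$ and $r.$

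Let $V$ be spanned by $\X^{\Lambda\cap\{0\}}$ and the real and imaginary parts of all retained values. Since $\X_V$ is the best reconstruction from $V,$
\[e(V)\le\E\max_{t\in[0,T]}|\X(t)-\X^\Lambda(t)|+\sqrt{\mathbf B(0)}\,O(T^{-r-1}).\]
For large $T,$ we have $n:=\dim V\le(1+\theta/3)|\Lambda|T/(2\pi).$ Apply Theorem~\ref{th1} with $k=\lfloor(1+\theta)|\Lambda|T/(2\pi)\rfloor,$ for which $K\le3/\theta.$
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
For a finite symmetric set $\Lambda\subset\mathbb Z,$ we have $\X^\Lambda=\X_V,$ where $V$ is spanned by the real and imaginary parts of the Fourier coefficients indexed by $\Lambda.$ The dimension of $V$ is at most the number of elements of $\Lambda.$ So the first inequality follows from Theorem~\ref{th1}.

The second inequality uses the classical averaging of an operator over shifts. Write $\mathbf B(t)=\sum_la_le^{ilt},$ where $a_l=a_{-l}\ge0.$ Let $|S|\le n.$ After removing redundant nodes, we may assume that the covariance matrix $G$ of the samples is invertible. Then $\X_S=\mathcal I\X,$ where
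\[\mathcal If(t):=\sum_{s,s'\in S}\mathbf B(t-s)(G^{-1})_{ss'}f(s').\]
Let $\bar{\mathcal I}$ be the average of the conjugates of $\mathcal I$ by all shifts of the circle. By stationarity and the triangle inequality, $\E\|\X-\bar{\mathcal I}\X\|_\infty\le e(S).$

The operator $\bar{\mathcal I}$ multiplies the $l$-th Fourier coefficient by $m_l=a_lz_l^*G^{-1}z_l,$ where $z_l=(e^{ils})_{s\in S}.$ Here $m_l=m_{-l}\ge0.$ As $G=\sum_la_lz_lz_l^*,$ we have $\sum_lm_l=|S|\le n.$ So the symmetric set $\Lambda:=\{l:m_l>n/(k+1)\}$ has at most $k$ elements. Outside this set, $1-m_l\ge1/K.$ Thus the covariance of $\X-\bar{\mathcal I}\X$ dominates that of $(\X-\X^\Lambda)/K.$ Anderson's inequality gives $\E\|\X-\X^\Lambda\|_\infty\le Ke(S).$
\end{proof}

\end{document}
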